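\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Coded Caching with Shared and Private Caches:\\
The Many-Helper Limit under Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work considers the coded caching network of Peter, Namboodiri and Rajan, in which each user reads a private cache and one of $\Lambda$ helper caches. If only one of the two kinds of cache is present, the optimal rate under uncoded placement tends to a simple limit as the network grows. We find the limit when both are present. We assume that the placement is uncoded and is designed knowing the user-to-helper cache association, that each helper serves $L$ users, and that there are at least as many files as users. For every $L$ and all fixed normalized cache sizes, not both zero, the optimal worst-case rate converges as $\Lambda\to\infty$ to the lower convex envelope of $L+1$ curves given by truncated binomial distributions. In a finite network, this envelope is achievable and is within a factor $1+1/\Lambda+1/G$ of the optimum, where $G$ is the total cache memory divided by the library size. The scheme caps the number of users of one helper that may appear in a subfile index. The converse allows arbitrary delivery and rests on a new index coding inequality. We show that the acyclic subgraph bound is too weak to prove it.
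\end{abstract}

\section{Introduction}
Storage placed near the users can take over much of the peak load of a content delivery network. In coded caching, due to Maddah-Ali and Niesen \cite{MaN}, the caches are filled in a \textit{placement} phase, before the requests are known. In the \textit{delivery} phase, the server broadcasts coded messages, each useful to several users. Suppose that there are $N$ files and $K\le N$ users, and that each user stores a fraction $m$ of the library. The scheme of \cite{MaN}, called the MaN scheme below, has rate $K(1-m)/(1+Km)$ when $Km$ is an integer, and it is optimal under uncoded placement \cite{WTP,YMA}. Parrinello, \"Unsal and Elia \cite{PUE} treated users who share caches. For $\Lambda$ caches with $L$ users each, their optimal rate is $K(1-m)/(1+\Lambda m)$ when $\Lambda m$ is an integer. In both networks the rate stays bounded as the network grows, and the two limits are
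\begin{equation}
\frac{1-m}{m}\qquad\text{and}\qquad L\,\frac{1-m}{m}.
\label{eq:two}
\end{equation}

Peter, Namboodiri and Rajan \cite{PNR} introduced a network with both kinds of cache. Each user has a private cache of $M_p$ files and also reads a helper cache of $M_s$ files. For an association of users to helpers that is known at the placement, they gave four schemes. Their Scheme~1 attains the MaN rate for memory $M_s+M_p$ when $M_s$ is small enough, and their Scheme~2 meets a cut-set bound when the caches hold nearly the whole library. In between, their upper and lower bounds remain apart. We ask what replaces \eqref{eq:two} in this network: \emph{to what value does the optimal rate converge as helpers with $L$ users each are added?}

The same authors later described schemes for this network by placement delivery arrays, and reduced the subpacketization \cite{NPR}. Private caches have also been added to multi-access networks \cite{SMR}. The hierarchical network of \cite{KNMD} has two layers of caches too, but its users cannot read the upper layer. To our knowledge, the limit has not been determined for any $L\ge2$, apart from the special memory regimes above.

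\subsection*{Our Contributions}
Throughout, the placement is uncoded, the association is known at the placement, and $N\ge K$. Let $R^*$ be the optimal worst-case rate, and put $m_s=M_s/N$ and $m_p=M_p/N$. For $L$ users per helper, we prove the following.
\begin{itemize}
\item We construct the \emph{capped scheme}, in which a bit stored at a helper adds as much to the coding gain as $r$ privately stored bits (Theorem~\ref{thm:scheme}). The caps $r=1$ and $r=L$ give the scheme of \cite{PUE} and Scheme~1 of \cite{PNR}. Intermediate caps can give a lower rate than all four schemes of \cite{PNR} (Section~\ref{sec:num}).
\item We derive an index coding inequality (Lemma~\ref{lem:index}), and from it a lower bound on $R^*$ for all parameters (Theorem~\ref{thm:lb}). The acyclic subgraph bound, on which the converses of \cite{WTP,PUE} are built, cannot give this lower bound (Remark~\ref{rem:acyclic}).
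\item For the explicit function $R_L$ of Section~\ref{subsec:RL} and $G=(\Lambda M_s+KM_p)/N>0$, we show that
\[
\frac{R_L(m_s,m_p)}{1+1/\Lambda+1/G}\le R^*\le R_L(m_s,m_p)
\]
(Theorem~\ref{thm:main}). Hence $R_L$ is the required limit. It is also the limit for unequal loads, provided that the largest load is $L$ and is attained by a growing number of helpers (Corollary~\ref{cor:limit}).
\item For $0<m_s+m_p<1$, the limit equals that of dedicated caches of size $M_s+M_p$ if and only if $m_s\le(m_s+m_p)^L$ (Corollary~\ref{cor:free}). For each cap $2\le r\le L$, two points of the capped scheme are exactly optimal for every $\Lambda$ (Theorem~\ref{thm:exact}).
\end{itemize}

\noindent\textit{Notations:} We write $[n]=\{1,\ldots,n\}$ and $[a:b]=\{a,\ldots,b\}$, while $[a,b]$ is a real interval. We take $\binom nk=0$ for $k>n$. The coefficient of $z^t$ in a polynomial $P$ is $[z^t]P$. The length in bits of a subfile $W$ is $|W|$. A vector \emph{dominates} another if it is at least as large in every coordinate.

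Section~\ref{sec:setting} gives the model and defines $R_L$. Section~\ref{sec:scheme} describes the scheme, and Section~\ref{sec:lb} proves the lower bound and the optimality results. Section~\ref{sec:num} compares the rates with those of \cite{PNR}, and Section~\ref{sec:concl} concludes.

\section{Problem Setting}
\label{sec:setting}
A server holds $N$ files $W_1,\ldots,W_N$, each of $F$ bits, and all these bits are independent and uniform. It reaches $K\le N$ users over an error-free broadcast link. The users are partitioned into sets $\U_1,\ldots,\U_\Lambda$, and those in $\U_\lambda$ read helper cache $\lambda$ at no cost. We call a helper together with its users a \emph{cell}. The loads $\mathcal L_\lambda=|\U_\lambda|$ are listed in non-increasing order. The profile is \emph{uniform} if all loads equal $L$, so that $K=\Lambda L$. We assume $0<m_s+m_p\le1$.

\subsection{Operation and performance measure}
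\textit{1) Placement phase:} Knowing the partition but not the demands, the server copies at most $M_sF$ library bits into each helper cache $\mathcal Z_\lambda$, and at most $M_pF$ library bits into each private cache $Z_k$. No symmetry across files, users or helpers is assumed.

\textit{2) Delivery phase:} User $k$ requests $W_{d_k}$. The server sends a message $X$ of at most $RF$ bits, which may be any function of the library and the demands. Every user must recover its file from $X$ and its two caches.

The optimal rate $R^*=R^*(m_s,m_p)$ is the infimum of the values $R$ for which, with some $F$ and some placement, every demand vector can be served.

\subsection{The function $R_L$}
\label{subsec:RL}
Fix $L\ge1$, and put $\psi_j=(L-j)/(j+1)$. For $r\in[L+1]$ and $\rho>0$, consider the truncated binomial distribution
\begin{equation}
\mu_j=\frac{1}{Q}\binom Lj\rho^{-j},\quad j\in[0:r],\qquad Q=\sum_{i=0}^{r}\binom Li\rho^{-i}.
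\label{eq:mu}
\end{equation}
It is known in teletraffic theory as the Engset distribution, and it satisfies
\begin{equation}
\psi_j\mu_j=\rho\,\mu_{j+1},\qquad j\in[0:r-1].
\label{eq:balance}
\end{equation}
Define
\begin{equation}
s_r(\rho)=\mu_r,\qquad p_r(\rho)=\frac1L\sum_{j=0}^{r-1}j\mu_j .
\label{eq:sp}
\end{equation}
At $\rho=0$ we define $\mu$, $s_r$ and $p_r$ by continuity. Then $(s_r(0),p_r(0))$ is $(1,0)$ for $r\le L$ and $(0,1)$ for $r=L+1$.

Let $\mathcal C_L$ be the set of triples that dominate a convex combination of the points
\begin{equation}
\big(s_r(\rho),\,p_r(\rho),\,\rho\big),\qquad r\in[L+1],\ \rho\ge0 .
\label{eq:points}
\end{equation}
The lower convex envelope of these $L+1$ curves is
\[
R_L(m_s,m_p)=\inf\{R:(m_s,m_p,R)\in\mathcal C_L\}.
\]
The first and last curves are the two limits in \eqref{eq:two}, since $(s_1,p_1)=(\frac{L}{L+\rho},0)$ and $(s_{L+1},p_{L+1})=(0,\frac1{1+\rho})$.

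\begin{lem}
\label{lem:basic}
The set $\mathcal C_L$ is closed, and $R_L(m_s,m_p)\le L/(m_s+Lm_p)$.
\end{lem}
\begin{IEEEproof}
Take a convergent sequence in $\mathcal C_L$. By Carath\'eodory's theorem, each term dominates a combination of four points \eqref{eq:points}. Pass to a subsequence on which the four values of $r$ are constant, the weights converge, and each value of $\rho$ converges or tends to infinity. A point with $\rho\to\infty$ has weight tending to zero and has non-negative coordinates, so it can be dropped. Hence the limit lies in $\mathcal C_L$.

For the inequality, put $u=m_s+Lm_p$ and $\rho=L/u$. Then $s_1(\rho)\le u$ and $p_{L+1}(\rho)\le u/L$. Combine these two points with weights $m_s/u$ and $Lm_p/u$.
\end{IEEEproof}

\section{The Capped Scheme}
\label{sec:scheme}
For a cap $r\in[L+1]$, let $P(z)=\sum_{j=0}^r\binom Ljz^j$ and $I_t=[z^t]P(z)^\Lambda$.

\begin{thm}
\label{thm:scheme}
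Consider a uniform profile with $L$ users per helper. For every $r\in[L+1]$ and $t\in[0:\Lambda\min(r,L)]$, the rate
\begin{equation}
R=\frac{I_{t+1}}{I_t}=\frac{K(1-m_s-m_p)}{1+Km_p+r\Lambda m_s}
\label{eq:rate}
\end{equation}
is achievable with uncoded placement at
\[
m_s=\binom Lr\frac{[z^{t-r}]P(z)^{\Lambda-1}}{I_t},\qquad m_p=\frac{t-r\Lambda m_s}{K}.
\]
\end{thm}
\begin{IEEEproof}
Call $T\subseteq[K]$ \emph{admissible} if $|T\cap\U_\lambda|\le r$ for every $\lambda$. There are $I_t$ admissible sets of size $t$.

\textit{1) Placement phase:} Cut each file into equal subfiles $W_{n,T}$, one for each admissible $T$ of size $t$. For $\lambda\in[\Lambda]$ and $k\in\U_\lambda$, set
\begin{align*}
\mathcal Z_\lambda&=\{W_{n,T},\ n\in[N]:\ |T\cap\U_\lambda|=r\},\\
Z_k&=\{W_{n,T},\ n\in[N]:\ k\in T,\ |T\cap\U_\lambda|<r\}.
\end{align*}
Counting the sets $T$ in $\mathcal Z_\lambda$ gives the stated $m_s$. A subfile stored at $a$ helpers is stored in $t-ra$ private caches. By symmetry, $Km_p+r\Lambda m_s=t$.

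\textit{2) Delivery phase:} For each admissible $S$ of size $t+1$, the server sends
\[
X_S=\bigoplus_{k\in S}W_{d_k,S\setminus\{k\}}.
\]

\textit{Decoding:} User $k$ lacks $W_{d_k,T}$ exactly when $k\notin T$ and $S=T\cup\{k\}$ is admissible. Every other term of $X_S$ has an index containing $k$, so it lies in one of the two caches of user $k$ and can be cancelled.

\textit{Performance of the scheme:} There are $I_{t+1}$ messages of $F/I_t$ bits. Each delivers $t+1$ missing subfiles, and each missing subfile is delivered once. Hence $(t+1)I_{t+1}=K(1-m_s-m_p)I_t$, which gives \eqref{eq:rate}.
\end{IEEEproof}

\begin{rem}
The cap $r=1$ gives the scheme of \cite{PUE}, and $r=L+1$ gives the MaN scheme. The cap $r=L$ gives $m_s=\binom{K-L}{t-L}/\binom Kt$ for $t\ge L$, the largest helper memory allowed in Scheme~1 of \cite{PNR}. For $r\le L$ and $t=r\Lambda-1$, we obtain the points of their Scheme~2 with $m_s=1-1/\Lambda$.
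\end{rem}

\begin{rem}
The admissible sets are the independent sets of a partition matroid, and a user can read $W_{n,T}$ exactly when it lies in the closure of $T$. Subfiles and messages were indexed by linearly independent sets in \cite{CKSB}, to reduce subpacketization. Matroid circuits are used for shared caches, in a different way, in \cite{DaR}.
\end{rem}

\begin{corollary}
\label{cor:ach}
For every $\Lambda$ and every profile with $\mathcal L_1\le L$, we have $R^*(m_s,m_p)\le R_L(m_s,m_p)$.
\end{corollary}
\begin{IEEEproof}
Add virtual users with arbitrary demands until the profile is uniform. Fix $r$ and $\rho>0$, and note that $\sum_tI_t\rho^{-t}=Q^\Lambda$. For each $t$, apply Theorem~\ref{thm:scheme} to a fraction $I_t\rho^{-t}/Q^\Lambda$ of every file. The subfile with index $T$ then has relative size $\prod_\lambda(\rho^{-|T\cap\U_\lambda|}/Q)$, a product form like that of the decentralized placement in \cite{MaN2}. Thus $|T\cap\U_\lambda|$ has the distribution \eqref{eq:mu}, and the normalized cache sizes are $s_r(\rho)$ and $p_r(\rho)$. The rate is
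\[
Q^{-\Lambda}\sum_{t\ge0}I_{t+1}\rho^{-t}=\rho\,(1-Q^{-\Lambda})\le\rho .
\]
At the points with $\rho=0$, every user can read the whole library. Memory sharing between the points \eqref{eq:points} gives the claim. Non-integral subfile lengths are rounded down, and the bounded number of leftover bits is sent uncoded.
\end{IEEEproof}

\begin{example}
\label{ex:small}
$N=K=6$, $\Lambda=2$, $M_s=M_p=6/5$, $\U_1=\{1,2,3\}$, $\U_2=\{4,5,6\}$.

Take $r=t=2$. Each file has $15$ subfiles, indexed by pairs of users. For all $n$, the first helper stores $W_{n,12},W_{n,13},W_{n,23}$, and the second stores $W_{n,45},W_{n,46},W_{n,56}$. Each user stores the three pairs that join it to the other cell. For instance, user~$1$ stores $W_{n,14},W_{n,15},W_{n,16}$. The server sends $X_S$ for the $18$ triples other than $\U_1$ and $\U_2$, such as
\[
X_{\{1,2,4\}}=W_{d_1,24}\oplus W_{d_2,14}\oplus W_{d_4,12}.
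\]
User~$1$ cancels the second term with its private cache and the third with its helper cache. The rate is $18/15=6/5$, which is optimal by Theorem~\ref{thm:exact} below.
\end{example}

\section{Lower Bound and Optimality of the Capped Scheme}
\label{sec:lb}
Unless stated otherwise, the profile in this section is uniform and the placement is an arbitrary uncoded one.

\subsection{An index coding inequality}
Let $V_{n,T}$ be the bits of $W_n$ that can be read, from either kind of cache, by exactly the users in $T\subseteq[K]$. Fix a demand vector with distinct entries. A \emph{request} is a pair $b=(k,T)$ with $k\notin T$. We write
\[
k_b=k,\qquad V_b=V_{d_k,T},\qquad S_b=T\cup\{k\},\qquad n_\lambda(b)=|S_b\cap\U_\lambda|,
\]
and we let $n(b)\ge1$ be the value of $n_\lambda(b)$ for the cell of $k_b$.

A \emph{price vector} is a non-decreasing function $\pi$ on $[0:L]$ with $\pi(0)=0$ such that $\pi(j)/j$ is non-increasing on $[L]$. One can think of $\pi(j)$ as the share of a message that is charged to a cell in which the message serves $j$ users. The definition implies
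\begin{equation}
\pi(j+1)\le\pi(j)+\pi(1).
\label{eq:subadd}
\end{equation}

\begin{lem}
\label{lem:index}
Assign a price vector $\pi_b$ to each request $b$, so that of any two assigned vectors one dominates the other. If $\sum_{\lambda}\pi_b(n_\lambda(b))\le B$ for every $b$, then every message $X$ that serves the demands satisfies
\begin{equation}
B\,H(X)\ge\sum_b\frac{\pi_b(n(b))}{n(b)}\,|V_b| .
\label{eq:index}
\end{equation}
\end{lem}
\begin{IEEEproof}
The blocks $V_b$ are disjoint, because the demands are distinct. For a set $A$ of requests, let $Y_A$ be all library bits outside $\bigcup_{b\in A}V_b$, and put $h(A)=H(X\mid Y_A)$. Then $h$ is non-decreasing, $h(\emptyset)=0$ and $h\le H(X)$. It is also submodular, since $h(A)=H(X,Y_A)-H(Y_A)$ and the last term is modular. For a total order $\prec$ on the requests, let
\[
\delta_b^\prec=h(\{a:a\preceq b\})-h(\{a:a\prec b\})\ge0 .
\]
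By submodularity, $\sum_{b\in A}\delta^\prec_b\le h(A)$ for every $A$. Equality holds when $A$ is an initial segment of $\prec$.

\textit{Step 1: one user.} Let $A$ be an initial segment of any order $\prec$, and let $k$ be a user. Put $J=\{b\in A:k\notin S_b\}$ and $D=\{b\in A:k_b=k\}$. Both caches of user $k$ are contained in $Y_{J\cup D}$. So $X$ and $Y_{J\cup D}$ determine the blocks in $D$, and $h(J\cup D)-h(J)=\sum_{b\in D}|V_b|$. Therefore
\begin{equation}
\sum_{b\in A:\,k\in S_b}\delta^\prec_b\ \ge\ h(A)-h(J)\ \ge\sum_{b\in A:\,k_b=k}|V_b| .
\label{eq:oneuser}
\end{equation}

\textit{Step 2: one cell.} From now on, fix an order $\prec$ in which $b\prec b'$ implies that $\pi_b$ dominates $\pi_{b'}$. Fix a cell $\lambda$. Define the weight $w_b=\pi_b(n)/n$, where $n=\max(n_\lambda(b),1)$. Then $w_bn_\lambda(b)=\pi_b(n_\lambda(b))$. Let $\prec_\lambda$ list the requests by non-increasing weight, with ties broken by $\prec$. The function $w$ is a non-negative combination of indicators of initial segments of $\prec_\lambda$. Take the same combination of \eqref{eq:oneuser}, and sum over $k\in\U_\lambda$. This gives
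\begin{equation}
\sum_b\pi_b(n_\lambda(b))\,\delta_b^{\prec_\lambda}\ \ge\sum_{b:\,k_b\in\U_\lambda}\frac{\pi_b(n(b))}{n(b)}\,|V_b| .
\label{eq:onecell}
\end{equation}

\textit{Step 3: a common order.} We show that the left side of \eqref{eq:onecell} does not decrease when $\prec_\lambda$ is replaced by $\prec$. Suppose that $b\prec b'$ but $b'\prec_\lambda b$. Then $w_{b'}>w_b$. Since $\pi_b$ dominates $\pi_{b'}$ and $\pi_b(j)/j$ is non-increasing, this forces $n_\lambda(b')<n_\lambda(b)$. Hence
\begin{equation}
\pi_{b'}(n_\lambda(b'))\le\pi_b(n_\lambda(b')) \le\pi_b(n_\lambda(b)).
\label{eq:swap}
\end{equation}
We can pass from $\prec_\lambda$ to $\prec$ by repeatedly exchanging adjacent pairs $b',b$ of this kind. An exchange preserves $\delta_b+\delta_{b'}$ and all other increments. It moves $b$ earlier, so by submodularity it does not decrease $\delta_b$. By \eqref{eq:swap}, the weighted sum does not decrease.

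Thus \eqref{eq:onecell} holds for every cell with the same increments $\delta^\prec$. The sum of the left sides over $\lambda$ is at most $B\sum_b\delta_b^\prec\le B\,H(X)$.
\end{IEEEproof}

\begin{rem}
The function $h$ is the one used in the polymatroidal bound for index coding \cite{BKL,ABKSW}, and $\delta^\prec$ is the greedy vector of Edmonds \cite{Edm}. Lemma~\ref{lem:index} is therefore an explicit consequence of that bound. Other explicit consequences, based on alignment chains, are given in \cite{LiS}.
\end{rem}

\subsection{The lower bound}
To use Lemma~\ref{lem:index}, we need a totally ordered family of price vectors. The next lemma, proved in Appendix~\ref{app:prices}, builds one from the points \eqref{eq:points}. Since $\psi_L=0$, we read $\psi_L\pi(L+1)$ as zero.

\begin{lem}
\label{lem:prices}
Let $\alpha,\beta\ge0$ and $C>0$. Let $c:[0,C]\to[0,\infty)$ be continuous and non-increasing, and suppose that
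\begin{equation}
\alpha s_r(\rho)+\beta Lp_r(\rho)\ge c(\rho)\qquad\text{for all }r\in[L+1],\ \rho\in[0,C].
\label{eq:hyp}
\end{equation}
Then there are price vectors $\pi_\rho$, $\rho\in[0,C]$, whose entries are continuous and non-increasing in $\rho$, such that $\pi_\rho(1)=c(\rho)/L$ and
\begin{align}
\psi_j\pi_\rho(j+1)+\beta j&\ge\rho\,\pi_\rho(j)+c(\rho),\qquad j\in[0:L],\label{eq:D1}\\
\alpha&\ge\rho\,\pi_\rho(L)+c(\rho).\label{eq:D2}
\end{align}
\end{lem}

\begin{thm}
\label{thm:lb}
Consider a uniform profile with $L$ users per helper, $N\ge K$, and uncoded placement. The triple $(m_s,m_p,R^*)$ dominates a convex combination of the points
\begin{equation}
\Big(\big(1-\tfrac\rho K\big)s_r(\rho),\ \big(1-\tfrac\rho K\big)p_r(\rho),\ \rho\Big),\qquad r\in[L+1],\ \rho\in[0,K].
\label{eq:scaled}
\end{equation}
\end{thm}
\begin{IEEEproof}
The points \eqref{eq:scaled} form a compact set, so the triples that dominate their convex combinations form a closed convex set. It suffices to show that $(m_s,m_p,R^*)$ satisfies every inequality $\alpha x+\beta Ly+\gamma R\ge C$ with $\alpha,\beta,\gamma\ge0$ that holds at all points $(x,y,R)$ in \eqref{eq:scaled}. We may assume $C>0$. The point $(0,0,K)$ gives $C\le\gamma K$, so we may scale to $\gamma=1$. Lowering $C$ by an arbitrarily small amount, we may also assume $C<K$. Then \eqref{eq:hyp} holds for the decreasing function
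\[
c(\rho)=\frac{C-\rho}{1-\rho/K},\qquad\rho\in[0,C].
\]
Let $\pi_\rho$ be given by Lemma~\ref{lem:prices}. Since $c(C)=0$, we have $\pi_C=0$.

\textit{Choice of prices:} For $T\subseteq[K]$, put $j_\lambda=|T\cap\U_\lambda|$ and
\[
\Phi_T(\rho)=\pi_\rho(1)+\sum_{\lambda}\pi_\rho(j_\lambda).
\]
Let $\rho_T$ be the least $\rho\in[0,C]$ with $\Phi_T(\rho)\le\Lambda$. By continuity, either $\rho_T=0$ or $\Phi_T(\rho_T)=\Lambda$. In both cases,
\begin{equation}
\rho_T\Phi_T(\rho_T)=\rho_T\Lambda .
\label{eq:slack}
\end{equation}
Assign $\pi_{\rho_T}$ to every request $(k,T)$. These vectors are totally ordered, and by \eqref{eq:subadd} the hypothesis of Lemma~\ref{lem:index} holds with $B=\Lambda$.

\textit{Averaging over demands:} Consider any scheme of rate $R$. As in \cite{WTP,YMA}, we average over distinct demands, and we use the $N$ cyclic shifts of $(1,\ldots,K)$ modulo $N$. Cell $\lambda$ has $L-j_\lambda$ users outside $T$, and their requests $b=(k,T)$ have $n(b)=j_\lambda+1$. So \eqref{eq:index} gives
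\begin{equation}
\Lambda R\ge\E\sum_\lambda\psi_{j_\lambda}\pi_{\rho_T}(j_\lambda+1),
\label{eq:avg}
\end{equation}
where $T$ is the set of users that can read a uniformly chosen library bit.

\textit{Memory constraints:} Give this bit the cost $\kappa_\lambda=\alpha$ if helper $\lambda$ stores it, in which case $j_\lambda=L$. Otherwise the bit lies in exactly $j_\lambda$ private caches of the cell, and we put $\kappa_\lambda=\beta j_\lambda$. The cache sizes imply $\E\kappa_\lambda\le\alpha m_s+\beta Lm_p$. By \eqref{eq:D2} in the first case and \eqref{eq:D1} in the second,
\[
\psi_{j_\lambda}\pi_{\rho_T}(j_\lambda+1)+\kappa_\lambda\ge\rho_T\,\pi_{\rho_T}(j_\lambda)+c(\rho_T).
\]
By \eqref{eq:slack}, the sum of the right sides over $\lambda$ is
\[
\rho_T\Big(\Lambda-\frac{c(\rho_T)}L\Big)+\Lambda c(\rho_T)
=\Lambda\Big(\rho_T+\Big(1-\frac{\rho_T}K\Big)c(\rho_T)\Big)=\Lambda C .
\]
Taking expectations and using \eqref{eq:avg}, we obtain $R+\alpha m_s+\beta Lm_p\ge C$.
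\end{IEEEproof}

\begin{rem}
The points \eqref{eq:scaled} differ from the achievable points \eqref{eq:points} only by the factor $1-\rho/K$ in memory. For $m_s=0$, Theorem~\ref{thm:lb} gives $R^*\ge K(1-m_p)/(1+Km_p)$. For $m_p=0$, it gives $R^*\ge K(1-m_s)/(1+\Lambda m_s)$. It is thus tight at all corner points of the two schemes recalled in the introduction.
\end{rem}

\subsection{Optimality with many helpers}
The following lemma, proved in Appendix~\ref{app:thin}, converts a loss in memory into a loss in rate.

\begin{lem}
\label{lem:thin}
For $r\in[L+1]$, $\rho\ge0$ and $0<\theta\le1$, the triple $\big(\theta s_r(\rho),\,\theta p_r(\rho),\,(\rho+L)/\theta-L\big)$ lies in $\mathcal C_L$.
\end{lem}

\begin{thm}
\label{thm:main}
Consider a uniform profile with $L$ users per helper, known at the placement. Let $N\ge K$ and $G=(\Lambda M_s+KM_p)/N>0$. The optimal rate under uncoded placement satisfies
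\begin{equation}
\frac{R_L(m_s,m_p)}{1+1/\Lambda+1/G}\le R^*(m_s,m_p)\le R_L(m_s,m_p).
\label{eq:main}
\end{equation}
\end{thm}
\begin{IEEEproof}
The upper bound is Corollary~\ref{cor:ach}. Write the convex combination in Theorem~\ref{thm:lb} as an expectation over a random pair $(r,\rho)$, and let $\bar\rho=\E\rho\le R^*$. We claim that
\begin{equation}
\bar\rho\ge\frac{KR_L}{K+L+R_L},\qquad\text{where }R_L=R_L(m_s,m_p).
\label{eq:claim}
\end{equation}
This is clear if $\bar\rho=K$. Otherwise put $\theta=1-\bar\rho/K$, and let $\E'$ be the expectation with density $(1-\rho/K)/\theta$ relative to $\E$. Then
\[
\theta\,\E's_r(\rho)\le m_s,\qquad\theta\,\E'p_r(\rho)\le m_p,\qquad
\E'\rho=\frac{\bar\rho-\E[\rho^2]/K}{\theta}\le\bar\rho ,
\]
where the last step uses $\E[\rho^2]\ge\bar\rho^2$. Averaging the triples of Lemma~\ref{lem:thin} under $\E'$ gives
\[
R_L\le\frac{\bar\rho+L}{\theta}-L=\frac{\bar\rho\,(K+L)}{K-\bar\rho},
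\]
which is \eqref{eq:claim}. Finally, $L/K=1/\Lambda$, and $R_L/K\le1/G$ by Lemma~\ref{lem:basic}.
\end{IEEEproof}

\begin{corollary}
\label{cor:limit}
Fix $L$, $m_s$ and $m_p$. Consider a sequence of networks with $N\ge K$ and largest load $L$, in which the number $\ell$ of helpers with load $L$ tends to infinity. Under uncoded placement with known association, $R^*(m_s,m_p)\to R_L(m_s,m_p)$.
\end{corollary}
\begin{IEEEproof}
Deleting the other cells cannot increase $R^*$, so Theorem~\ref{thm:main} gives a lower bound with $\Lambda=\ell$ and $G=\ell(m_s+Lm_p)$. Corollary~\ref{cor:ach} gives the upper bound.
\end{IEEEproof}

We can now say when sharing a part of the memory costs nothing in the limit.

\begin{corollary}
\label{cor:free}
Let $m=m_s+m_p$ satisfy $0<m<1$. Then $R_L(m_s,m_p)\ge(1-m)/m$, with equality if and only if $m_s\le m^L$.
\end{corollary}
\begin{IEEEproof}
Multiplying \eqref{eq:balance} by $(j+1)/L$ and summing over $j<r$ gives
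\[
1-s_r-p_r=\rho\Big(p_r+\frac rL s_r\Big).
\]
Put $u=s_r+p_r>0$, and recall that $s_{L+1}=0$. Then $\rho\ge1/u-1$, with equality only if $\rho=0$ or $r\ge L$. By Lemma~\ref{lem:basic}, some convex combination attains $R_L(m_s,m_p)$. For this combination,
\[
\E\rho\ge\E[1/u]-1\ge1/\E u-1\ge1/m-1 .
\]
If equality holds throughout, every point used has $u=m$, $\rho=(1-m)/m$ and $r\ge L$, and moreover $\E s_r=m_s$. At this $\rho$, the points with $r=L$ and $r=L+1$ have cache sizes $(m^L,m-m^L)$ and $(0,m)$. Hence $m_s\le m^L$. Conversely, combining these two points gives equality for every $m_s\le m^L$.
\end{IEEEproof}

Scheme~1 of \cite{PNR} needs $m_s\le\binom{K-L}{t-L}/\binom Kt$ with $t=Km$, and this threshold tends to $m^L$. In the limit, therefore, no uncoded placement attains the dedicated cache rate in a larger region.

\begin{rem}
\label{rem:acyclic}
The acyclic subgraph bound \cite{ABKSW} cannot prove Corollary~\ref{cor:limit}. That bound is the largest total size of a list of requests in which no requester can read a later block. Let $L=3$ and $m_s=m_p=1/4$. Cut each file into $4^\Lambda$ equal subfiles, one for each way of choosing one of the four caches in every cell, and store each subfile in the chosen caches. One, two or three users of a cell all miss a fraction $1/2$, $1/4$ or $0$ of a file. So any $i$ users of the network all miss at most a fraction $2^{-i}$.

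Given a list as above, number the users by first appearance. The blocks listed for the $i$th user are missed by each of the first $i$ users. The total size is therefore less than $\sum_{i\ge1}2^{-i}=1$ file, for every $\Lambda$ and every demand. However, $R_3(1/4,1/4)>1$ by Corollary~\ref{cor:free}.
\end{rem}

\subsection{Exact optimality at certain memory points}
\begin{thm}
\label{thm:exact}
For a uniform profile with $N\ge K$, the scheme of Theorem~\ref{thm:scheme} with $2\le r\le L$ and $t\in\{r\Lambda-2,\,r\Lambda-1\}$ is optimal under uncoded placement.
\end{thm}
\begin{IEEEproof}
Let $u-vj$ be the affine function of $j$ that equals $\psi_j$ at $j=r-2$ and $j=r-1$. Since $\psi_j$ is convex and decreasing, $u,v>0$ and $\psi_j\ge u-vj$ on $[0:L]$. For any placement, let $y_j$ be the fraction of the library that is outside $\mathcal Z_1$ and lies in exactly $j$ private caches of cell~$1$. Apply Lemma~\ref{lem:index} to the network formed by this cell alone, with $\pi_b(j)=\min(j,1)$ and $B=1$. Averaging over demands as before gives
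\begin{equation}
R\ge\sum_j\psi_jy_j\ge u(1-m_s)-vLm_p .
\label{eq:single}
\end{equation}
In the capped scheme, every admissible $S$ of size $t+1$ has at least $r-1\ge1$ users in $\U_1$. Hence, with $S$ and $T$ ranging over the admissible sets of sizes $t+1$ and $t$,
\[
I_{t+1}=\sum_S\sum_{k\in S\cap\U_1}\frac1{|S\cap\U_1|}=\sum_{T:\,|T\cap\U_1|<r}\psi_{|T\cap\U_1|}.
\]
So the first inequality in \eqref{eq:single} is an equality. The second is also an equality, since the caches are full and $y_j=0$ unless $j\in\{r-2,r-1\}$.
\end{IEEEproof}

\section{Numerical Comparisons}
\label{sec:num}
For a uniform profile, every scheme in \cite{PNR} is obtained by memory sharing between corner points of the MaN scheme, Scheme~1 and Scheme~2. The corner points $(m_s,m_p,R)$ of Scheme~2 are
\[
\Big(\frac g\Lambda,\ \Big(1-\frac g\Lambda\Big)\frac jL,\ \frac{\Lambda-g}{g+1}\,\psi_j\Big),\qquad g\in[\Lambda],\ j\in[0:L].
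\]
A linear inequality that holds at all these corner points therefore holds for all four schemes.

First take the network $K=N=30$, $\Lambda=5$, $L=6$ used in the plots of \cite{PNR}. The capped scheme with $r=2$ and $t=8$ has $I_8=1468125$ and $I_9=1518750$. It gives
\[
m_s=\frac{92}{145},\qquad m_p=\frac{8}{145},\qquad R=\frac{30}{29},
\]
which is optimal by Theorem~\ref{thm:exact}. Substitution shows that the earlier corner points all satisfy $R\ge7-\frac{29}4m_s-21m_p$. At these cache sizes the earlier schemes thus need a rate of at least $36/29$, which is $20\%$ above the optimum.

Next keep $L=6$, take $(m_s,m_p)=(5/14,1/14)$, and let $\Lambda\to\infty$. These are the cache sizes of the point \eqref{eq:points} with $r=2$ and $\rho=3$. To see that this point lies on the envelope, note that
\[
Q\,(\rho+11.2\,s_r+42\,p_r-10)=\sum_{j<r}\binom6j\rho^{-j}(\rho+7j-10)+\binom6r\rho^{-r}(\rho+1.2).
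\]
The right side equals $(\rho^2-4\rho+7.2)/\rho$ for $r=1$ and $(\rho-3)^2(\rho+2)/\rho^2$ for $r=2$. For $r\ge3$ it exceeds its value for $r=2$. So it is never negative, and $R_6(m_s,m_p)\ge10-11.2\,m_s-42\,m_p$. The limit of $R^*$ is therefore exactly $3$.

At the same cache sizes, the lower bounds of \cite{PNR} give at most $10/7$. For large $\Lambda$, the earlier corner points satisfy $R\ge11.9-13.5\,m_s-42.25\,m_p$, so the earlier schemes have rate above $4$.

\section{Conclusion}
\label{sec:concl}
We determined the limit of the optimal rate of the network with shared and private caches as the number of helpers grows, under uncoded placement, known association, $N\ge K$ and $L$ users per helper. The limit is attained by capping the number of users of a cell in each subfile index, and it is within a factor $1+1/\Lambda+1/G$ of the optimum in every such finite network. Three problems remain open here: the exact tradeoff for finite $\Lambda$ at general cache sizes, profiles in which only a few helpers carry the largest load, and the possible gain from coded placement.

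\appendices
\section{Proof of Lemma~\ref{lem:prices}}
\label{app:prices}
Put $g_\rho(y)=\rho y+c(\rho)$. Define $e_\rho(0)=0$ and
\begin{equation}
\psi_je_\rho(j+1)+\beta j=g_\rho(e_\rho(j)),\qquad j\in[0:L-1].
\label{eq:rec}
\end{equation}
In particular, $e_\rho(1)=c(\rho)/L\ge0$. Let
\[
f_\rho(j)=\max_{i\in[0:j]}e_\rho(i),\qquad\pi_\rho(j)=\max_{\sigma\in[\rho,C]}f_\sigma(j).
\]
We first show that $f_\rho$ is a price vector satisfying \eqref{eq:D1} and \eqref{eq:D2}. In Steps 1--3, $\rho$ is fixed and is dropped from the notation.

\textit{Step 1: $f$ is a price vector.} Hypothesis \eqref{eq:hyp} with $r=L+1$ says that $\eta=\beta-(1+\rho)c/L\ge0$. Put $\varepsilon_j=c/L-e(j)/j$. Then $\varepsilon_1=0$, and \eqref{eq:rec} becomes
\[
\varepsilon_{j+1}=\frac j{L-j}\,(\rho\,\varepsilon_j+\eta),\qquad j\in[L-1].
\]
Since $j/(L-j)$ is increasing, induction shows that $\varepsilon_j$ is non-negative and non-decreasing. Thus $e(j)/j$ is non-increasing. The function $f$ is non-negative and non-decreasing, and for $j\in[L-1]$,
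\[
\frac{f(j+1)}{j+1}=\max\Big(\frac{f(j)}{j+1},\frac{e(j+1)}{j+1}\Big)\le\frac{f(j)}j .
\]

\textit{Step 2: $f$ satisfies \eqref{eq:D1}.} For $j=L$, use $f(L)\le Lf(1)=c$ and $\eta\ge0$. Now let $j<L$. If $f(j)=e(j)$, the claim follows from \eqref{eq:rec}. Otherwise $f(j)=e(r)$ for some $1\le r<j$, and then $e(r-1)\le e(r)$ and $e(r+1)\le e(r)$. The sequence $\phi(i)=\psi_ie(r)+\beta i$ is convex, and \eqref{eq:rec} gives
\[
\phi(r-1)=g(e(r-1))\le g(e(r))=\psi_re(r+1)+\beta r\le\phi(r).
\]
By convexity, $\phi(j)\ge\phi(r)$. Hence $\psi_jf(j+1)+\beta j\ge\phi(j)\ge g(f(j))$.

\textit{Step 3: $f$ satisfies \eqref{eq:D2}.} Choose $r\in[L]$ with $f(L)=e(r)$, and let $\mu$ be the distribution \eqref{eq:mu} for this $r$. Multiply \eqref{eq:rec} by $\mu_j$ and sum over $j<r$. By \eqref{eq:balance}, the terms in $e(1),\ldots,e(r-1)$ cancel, which leaves
\[
\rho\,\mu_re(r)+\beta Lp_r=c\,(1-\mu_r).
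\]
By \eqref{eq:hyp}, $\mu_r(\rho\,e(r)+c)=c-\beta Lp_r\le\alpha\mu_r$. As $\mu_r>0$, this is \eqref{eq:D2}.

\textit{Step 4: passing to $\pi_\rho$.} A pointwise maximum of price vectors is a price vector. Each $f_\sigma(j)$ is continuous in $\sigma$, so $\pi_\rho(j)$ is continuous and non-increasing in $\rho$. Since $c$ is non-increasing, $\pi_\rho(1)=c(\rho)/L$.

Fix $\rho$ and $j$, and put $y=\pi_\rho(j)$. We claim that some $\sigma\in[\rho,C]$ satisfies both $f_\sigma(j)=y$ and $g_\sigma(y)\ge g_\rho(y)$. Take any $\sigma\in[\rho,C]$ with $f_\sigma(j)=y$, and suppose that $g_\sigma(y)<g_\rho(y)$. The difference $g_\sigma-g_\rho$ is non-decreasing, so $g_\sigma\le g_\rho$ on $(-\infty,y]$. This interval contains $e_\sigma(0),\ldots,e_\sigma(j)$. Since $g_\rho$ is non-decreasing, induction in \eqref{eq:rec} gives $e_\sigma(i)\le e_\rho(i)$ for all $i\le j$. So $f_\rho(j)=y$, and the claim holds with $\sigma=\rho$.

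For $\sigma$ as in the claim, Step~2 gives
\[
\psi_j\pi_\rho(j+1)+\beta j\ge\psi_jf_\sigma(j+1)+\beta j\ge g_\sigma(y)\ge g_\rho(y),
\]
which is \eqref{eq:D1}. For $j=L$, Step~3 gives $\alpha\ge g_\sigma(y)\ge g_\rho(y)$, which is \eqref{eq:D2}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:thin}}
\label{app:thin}
Put $\sigma=(\rho+L)/\theta-L$. Since $\mathcal C_L$ is closed and convex, it suffices to check every inequality $\alpha x+\beta Ly+\gamma R\ge C$ with $\alpha,\beta,\gamma\ge0$ and $C>0$ that holds on $\mathcal C_L$. The cache sizes in \eqref{eq:points} tend to zero as the rate tends to infinity. So $\gamma>0$, and we take $\gamma=1$. There is nothing to prove if $\sigma\ge C$.

Otherwise apply Lemma~\ref{lem:prices} with $c(u)=C-u$, and put $\pi=\pi_\sigma$. Let $\mu$ be the distribution \eqref{eq:mu} for the pair $(r,\rho)$, and let $\bar\pi=\sum_{j\le\min(r,L)}\mu_j\pi(j)$. Add the following inequalities for $\pi_\sigma$: \eqref{eq:D1} with weight $\theta\mu_j$ for each $j<r$, \eqref{eq:D2} with weight $\theta\mu_r$, and \eqref{eq:D1} at $j=0$ with the further weight $1-\theta$. By \eqref{eq:balance} and the monotonicity of $\pi$,
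\[
\theta\rho\bar\pi+\theta\big(\alpha s_r(\rho)+\beta Lp_r(\rho)\big)+(1-\theta)L\pi(1)\ge\theta\sigma\bar\pi+C-\sigma .
\]
We have $\mu_0\le\rho/(\rho+L)$, so $\bar\pi\ge L\pi(1)/(\rho+L)$. Also $\theta(\sigma-\rho)=(1-\theta)(\rho+L)$. Together these give $\theta(\sigma-\rho)\bar\pi\ge(1-\theta)L\pi(1)$. Hence $\alpha\theta s_r(\rho)+\beta L\theta p_r(\rho)+\sigma\ge C$.\hfill$\blacksquare$

\end{document}
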